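# A sharp time-regularity threshold for integral input-to-state stability of non-autonomous parabolic boundary control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moduli of continuity in time guarantee integral input-to-state stability (iISS) for scalar, uniformly parabolic equations in divergence form with Dirichlet boundary disturbances, measured in the supremum norm on the boundary. Let $\omega$ be a concave modulus of continuity of the diffusion matrix in the time variable. If $\int_0^1\omega(s)^2s^{-1}\,\mathrm ds<\infty$, the linear equation is iISS in every $L^p$, $1\le p<\infty$, on every bounded open set, with coefficients that are only measurable in space. For $p\ge2$, it remains locally iISS when superlinear terms of order at most $1+2p/N$ are added, where $N$ is the dimension. If the integral diverges, there is a time-periodic one-dimensional heat equation, whose conductivity has modulus $\omega$ and is arbitrarily close to $1$, that is input-to-state stable but not even locally iISS. The main tool is a reverse Hölder inequality for the total boundary flux, with constants independent of the domain.

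*Key words:* integral input-to-state stability, non-autonomous system, boundary control, square Dini condition, parabolic measure.

## 1 Introduction

Input-to-state stability (ISS) bounds the state of a system by the amplitude of its input. Integral input-to-state stability (iISS), introduced by Sontag [2], bounds it by an integral of the input. It therefore also guarantees that bounded disturbances of short total duration have a small effect. See [3] for a survey of both notions in infinite dimensions.

For autonomous linear systems with boundary inputs, the relation between the two notions is now understood. After the results of [4,5], Preußler and Schwenninger [6] proved that ISS and iISS are equivalent on reflexive state spaces, including when the inputs are continuous. Arora, Preußler and Schwenninger [7] proved the equivalence on all Banach spaces for essentially bounded inputs. These results rely on semigroup theory.

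For non-autonomous systems, Lyapunov methods for iISS with distributed inputs were developed in [1,8]. In particular, Bi, Deng, Zheng and Zhu [1] studied the local iISS (LiISS) of parabolic equations with continuous space-time-varying coefficients and superlinear terms. They left the LiISS analysis of non-autonomous *boundary* control systems as an open problem. Dirichlet inputs are the case in which the usual energy argument breaks down; see [9].

In this paper, we study that problem for the system

$$
\begin{aligned}
\partial_tx-\operatorname{div}(a(\xi,t)\nabla x)+a_0(\xi,t)x&=h(\xi,t,x)+u &&\text{in }\Omega\times\mathbb R_{>0},\\
x&=d&&\text{on }\partial\Omega\times\mathbb R_{>0},\\
x(\cdot,0)&=x_0&&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Here $a$ is real and uniformly elliptic, $a_0\ge0$ is bounded, and $d(\cdot,t)$ is measured in $C(\partial\Omega)$. We call (1) with $a_0=h=u=0$ the *linear system*. It is always ISS, by the maximum principle. We show that continuity of $a$ is not enough for iISS. If $\omega$ is a concave modulus of continuity of $a$ in time, the decisive condition is

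$$
\int_0^1\frac{\omega(s)^2}{s}\,\mathrm ds<\infty. \tag{SD}
$$

For example, when $\omega(s)=|\log s|^{-\beta}$ near $0$, iISS is guaranteed exactly when $\beta>1/2$.

The underlying question is whether the time marginal of the parabolic measure is absolutely continuous. Absolute continuity of the full parabolic measure has been studied extensively [10–13]. Those results need a boundary of Lipschitz type and spatial structure in the coefficients, such as independence of the transversal variable or closeness to a well-behaved operator. Without such structure, boundary measures can be singular in both the elliptic case [14,15] and the parabolic case [16,17]. We therefore work directly with the time marginal, which turns out to need no spatial hypothesis.

The main contributions are as follows.

1. Under (SD), we prove a reverse Hölder inequality, with every finite exponent, for the total boundary flux on an arbitrary bounded open set (Proposition 1).
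2. Under (SD), we prove that the linear system is iISS in $L^p$ for $1\le p<\infty$ (Theorem 1). We also prove that (1) is LiISS in $L^p$, $p\geq2$, for superlinear terms of order at most $1+2p/N$ (Theorem 2). On Lipschitz domains, the gain can be taken to be $s^q$ for any $q>2p$.
3. For every concave modulus violating (SD), we construct a time-periodic linear system on an interval, with that modulus and one scalar input, that is ISS but not LiISS (Theorem 3). Thus the equivalence for continuous inputs in [6] does not extend to non-autonomous systems, even on a Hilbert space.

Several ideas used below are classical. Square Dini conditions appear as thresholds for absolute continuity in the work of Carleson [18] and, for the transversal regularity of elliptic coefficients, of Fabes, Jerison and Kenig [19]. Our example follows the approach of [14,15,19], where a coefficient is built from a prescribed singular measure. A singular measure also obstructs iISS in [7, Example 4.2], for a shift semigroup on a non-reflexive space. The main new step is the bilinear estimate in Lemma 2.

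Section 2 contains the flux estimates. Section 3 proves the stability theorems, Section 4 gives the example, and Section 5 concludes.

**Notation.** The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ have their usual meaning. Throughout, $\Omega\subset\mathbb R^N$ is bounded and open, $\rho(\xi):=\operatorname{dist}(\xi,\mathbb R^N\setminus\Omega)$, and $\|\cdot\|_p$ is the $L^p$ norm. Functions in $H^1_0(\Omega)$ are extended by zero. For a weight $w>0$, put
$$\|\psi\|_w^2:=\int_{\mathbb R^N}(|\psi|^2+|\nabla\psi|^2)\,w .$$
For a function $\Phi$ on $\mathbb R$, put $\Phi_\ell:=\ell^{-1}\Phi(\cdot/\ell)$. The positive constants $C,c$ may change from line to line.

A real measurable matrix function $b$, not necessarily symmetric, is *$\Lambda$-elliptic* if $b\eta\cdot\eta\ge\Lambda^{-1}|\eta|^2$ and $|b\eta|\le\Lambda|\eta|$ for all $\eta\in\mathbb R^N$. Coefficients are extended by the identity outside $\Omega$ and, when necessary, by their initial value to $t<0$.

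A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $\mathbb R_{\ge0}$ with $\omega(0)=0$. It satisfies $\omega(s)\le(1+s/\ell)\,\omega(\ell)$. We say that $b$ has *time modulus* $\omega$ if $|b(\xi,t)-b(\xi,s)|\le\omega(|t-s|)$ for all $\xi,t,s$.

## 2 Flux estimates for parabolic equations with time-varying coefficients

In this section, we prove the estimate on which the stability analysis rests. Besides the energy theory and the comparison principle for weak solutions [21], we use three classical facts.

**(F1)** (Aronson and Nash; [20,21].) If $b$ is $\Lambda$-elliptic, the fundamental solution $\Gamma$ of $\partial_t-\operatorname{div}(b\nabla)$ on $\mathbb R^N$ has integral one in each space variable, and
$$C^{-1}t^{-N/2}e^{-C|\xi-y|^2/t}\le\Gamma(\xi,t;y,0)\le Ct^{-N/2}e^{-|\xi-y|^2/(Ct)} .$$
Bounded weak solutions satisfy interior Hölder estimates with an exponent $\alpha\in(0,1)$. The constants depend only on $N$ and $\Lambda$.

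**(F2)** (De Giorgi and Morrey; [22, §2.4].) Let $A$ be $\Lambda$-elliptic on the ball $B_2\subset\mathbb R^n$, and let $Y\in H^1(B_2)$ solve $-\operatorname{div}(A\nabla Y)=F_0-\operatorname{div}F$. Suppose that $|F_0|\le K$ and that $\int_{B_r(y)\cap B_2}|F|^2\le K^2r^{n-2+2\alpha}$ for all $y$ and all $r\le1$. Then
$$\sup_{B_1}|Y|\le C(n,\Lambda,\alpha)\big(\|Y\|_{L^2(B_2)}+K\big).$$

**(F3)** (Littlewood–Paley theory [23, Ch. IV] and Minkowski's inequality.) Let $2\le r<\infty$ and $\ell>0$. If finitely many functions $f_j\in L^r(\mathbb R)$ have spectra in $\{2^{j-1}\le\ell|\eta|\le2^{j+1}\}$, then $\|\sum_j f_j\|_r\le C_r(\sum_j\|f_j\|_r^2)^{1/2}$.

Let $b$ be $\Lambda$-elliptic and let $0\le f\in L^\infty(\Omega)$, $f\ne0$. Let $v$ solve
$$
\partial_tv=\operatorname{div}(b\nabla v),\qquad v(t)\in H_0^1(\Omega),\qquad v(0)=f. \tag{2}
$$
Let $V$ solve the same equation on $\mathbb R^N$, with $f$ extended by zero. Then $0\le v\le V$ and $\int V(t)=\int f$. Restarting at any time shows that the continuous function $H(t):=\int_\Omega v(t)$ is nonincreasing. We call
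$$\mu:=-\mathrm dH$$
the *flux measure* of (2). It is a finite positive measure on $\mathbb R_{\ge0}$ without atoms.

The first two lemmas need no regularity of $b$ in time, and their constants do not depend on $\Omega$. For $\delta\in(0,1]$, define
$$w(\xi):=\int_\Omega e^{-\delta|\xi-y|}f(y)\,\mathrm dy .$$
This weight is positive, bounded and integrable, and $|\nabla w|\le\delta w$.

**Lemma 1.** *The function $\theta:=v/V$ satisfies*
$$
\int_{\mathbb R^N}V(t)(1-\theta(t))^2+\frac2\Lambda\int_0^t\!\!\int_{\Omega} V|\nabla\theta|^2\le2\mu([0,t]),\qquad t>0. \tag{3}
$$
*Moreover, there is a function $\chi$ with $0\le\chi\le1$ and $1-\chi\in H^1_0(\Omega)$ such that*
$$
\|\chi\|_w^2\le C\int e^{-ct}\,\mathrm d\mu(t), \tag{4}
$$
*where $C,c$ depend only on $N,\Lambda,\delta$.*

*Proof.* Put $\theta_\varepsilon:=v/(V+\varepsilon)$. Using Steklov averages, test the equation for $v$ with $2\theta_\varepsilon$ and the equation for $V$ with $-\theta_\varepsilon^2$. This gives
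$$\frac{\mathrm d}{\mathrm dt}\int\frac{v^2}{V+\varepsilon}=-2\int(V+\varepsilon)\,b\nabla\theta_\varepsilon\cdot\nabla\theta_\varepsilon .$$
Integrate in time and let $\varepsilon\to0$, using Fatou's lemma. Since
$$\int v^2/V=\int V(1-\theta)^2+2H(t)-H(0),$$
we obtain (3).

By (3), for each integer $n\ge1$ there is $t_n\in[n,n+1]$ such that $\theta(t_n)\in H_0^1(\Omega)$ and $\chi_n:=1-\theta(t_n)$ satisfies
$$\|\chi_n\|^2_{V(t_n)}\le C\mu([0,n+1]).$$
For $j\in\mathbb Z^N$, let $Q_j:=j+(-1,1)^N$. By (F1),
$$\inf_{Q_j}V(t_n)\ge cn^{-N/2}\int e^{-C_1|j-y|^2/n}f(y)\,\mathrm dy .$$
For $R\ge0$ and $n=1+\lfloor2C_1R/\delta\rfloor$, we have
$$e^{-\delta R}\le e^{-\delta R/2}e^{-C_1R^2/n}\le Ce^{-cn}n^{-N/2}e^{-C_1R^2/n}.$$
Hence $w(j)\le C\sum_ne^{-cn}\inf_{Q_j}V(t_n)$. Some term of a sequence is at most its weighted average, so we can choose $n(j)$ with
$$w(j)\,\|\chi_{n(j)}\|^2_{H^1(Q_j)}\le C\sum_ne^{-cn}\Big(\inf_{Q_j}V(t_n)\Big)\|\chi_n\|_{H^1(Q_j)}^2 .$$
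Let $(\vartheta_j)$ be a partition of unity subordinate to $(Q_j)$ with uniformly bounded gradients, and put $\chi:=\sum_j\vartheta_j\chi_{n(j)}$. Then $1-\chi$ is a finite sum of elements of $H_0^1(\Omega)$. Summation over $j$ gives $\|\chi\|_w^2\le C\sum_ne^{-cn}\mu([0,n+1])$, which implies (4). ∎

We next introduce test functions for a frozen coefficient. Let $A$ be any time-independent $\Lambda$-elliptic matrix, and set
$$Z:=\Big\{\lambda\in\mathbb C:\ |\operatorname{Re}\lambda|\le\tfrac1{16\Lambda^2},\ \tfrac14\le|\operatorname{Im}\lambda|\le4\Big\},$$
$$B_\lambda(\psi_1,\psi_2):=\int_{\mathbb R^N}\big(\lambda\psi_1\psi_2+A\nabla\psi_1\cdot\nabla\psi_2\big).$$
For $\lambda\in Z$, the quantity $J:=\lambda|\psi|^2+A\nabla\psi\cdot\nabla\bar\psi$ satisfies, pointwise,
$$\operatorname{Re}J+\frac{\operatorname{sgn}(\operatorname{Im}\lambda)}{2\Lambda^2}\operatorname{Im}J\ge\frac{|\nabla\psi|^2}{2\Lambda}+\frac{|\psi|^2}{16\Lambda^2}.$$
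The same holds for $A^\top$. We can therefore fix $\delta=\delta(\Lambda)\in(0,1]$ so that
$$
\|\psi\|_\varpi^2\le C\min\big\{|B_\lambda(\psi,\varpi\bar\psi)|,\ |B_\lambda(\varpi\bar\psi,\psi)|\big\} \tag{5}
$$
for all $\psi\in H^1(\mathbb R^N)$ and all bounded weights $\varpi$ with $|\nabla\varpi|\le4\delta\varpi$.

By the Lax–Milgram lemma, there is a unique $e_\lambda$ with
$$e_\lambda-1\in H_0^1(\Omega),\qquad B_\lambda(e_\lambda,\psi)=0\quad\text{for all }\psi\in H_0^1(\Omega).$$
The map $\lambda\mapsto e_\lambda-1\in H_0^1(\Omega)$ is holomorphic in a neighborhood of $Z$.

**Lemma 2.** *There are $C,c>0$, depending only on $N$ and $\Lambda$, such that for all $\lambda\in Z$,*
$$\int_1^2\!\!\int_\Omega\big(|\nabla v|\,|\nabla e_\lambda|+v\,|e_\lambda|\big)\,\mathrm d\xi\,\mathrm dt\le C\int e^{-ct}\,\mathrm d\mu(t).$$

*Proof.* Let $\chi$ be given by Lemma 1.

*Step 1: energy estimates.* Apply (5) to $\psi=e_\lambda-\chi\in H_0^1(\Omega)$ with $\varpi=w$. Since $B_\lambda(\psi,w\bar\psi)=-B_\lambda(\chi,w\bar\psi)$, we get
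$$
\|e_\lambda\|_w\le C\|\chi\|_w. \tag{6}
$$
By (F1), $V\le Cw$ for $\frac12\le t\le2$. Put $g:=(\int_1^2|\nabla V|^2\,\mathrm dt)^{1/2}$. We claim that
$$
\int_{B_r(y)}g^2\le Cw(y)^2r^{N-2+2\alpha}\quad(y\in\mathbb R^N,\ r\le1),\qquad\int_{\mathbb R^N}\frac{\chi^2g^2}w\le C\|\chi\|_w^2. \tag{7}
$$
For the first bound, a covering reduces matters to $r\le\frac14$. The Hölder estimate and Caccioppoli's inequality give
$$\int_{t-r^2}^t\int_{B_r(y)}|\nabla V|^2\le Cw(y)^2r^{N+2\alpha},\qquad 1\le t\le2,$$
and we sum over $O(r^{-2})$ time intervals. For the second bound, test the equation for $V$ with $V\chi^2/w$ on $[1,2]$, and use $V\le Cw$ and Young's inequality.

*Step 2: a dual problem.* Set
$$F_0:=\mathbf 1_\Omega\, w\,\bar e_\lambda/|e_\lambda|,\qquad F:=\mathbf 1_\Omega\, g\,\nabla\bar e_\lambda/|\nabla e_\lambda|,$$
with $0/0:=0$. Let $Y\in H^1(\mathbb R^N)$ solve
$$
B_\lambda(\psi,Y)=\int(\psi F_0+\nabla\psi\cdot F)\qquad\text{for all }\psi\in H^1(\mathbb R^N). \tag{8}
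$$
Use (5) with $\varpi=e^{-4\delta|\cdot-y|}$. By (7) and $w(\xi)\le e^{\delta|\xi-y|}w(y)$,
$$
\|Y\|_{H^1(B_2(y))}^2\le C\int\varpi\,(w^2+g^2)\le Cw(y)^2. \tag{9}
$$
Since $w$ is integrable, a cutoff argument now extends (8) to all $\psi$ with $\sup_y\|\psi\|_{H^1(B_1(y))}<\infty$.

To bound $Y$ pointwise, we use Agmon's device of adding a variable. The function $Y(\xi)e^{\mathrm i\sqrt\lambda\,s}$ solves a divergence-form equation in $\mathbb R^{N+1}$ with the real matrix $\operatorname{diag}(A^\top,1)$, no lower-order term, and right-hand side $(F_0-\operatorname{div}F)e^{\mathrm i\sqrt\lambda\,s}$. Apply (F2) to its real and imaginary parts. By (7) and (9),
$$|Y|\le Cw\quad\text{on }\mathbb R^N .$$
We may thus take $\psi=\chi^2\bar Y/w$ in (8). Young's inequality gives
$$\int\frac{\chi^2|\nabla Y|^2}w\le C\|\chi\|_w^2+C\int\frac{\chi^2g^2}w .$$
Together with (7) and $|Y|\le Cw$, this yields $\|\chi Y\|_{1/w}\le C\|\chi\|_w$.

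*Step 3: conclusion.* Since $Y$ and $\chi$ are bounded, $(1-\chi)Y\in H_0^1(\Omega)$. Taking $\psi=e_\lambda$ in (8) and using (6), we obtain
$$
\int_\Omega\big(w|e_\lambda|+g|\nabla e_\lambda|\big)=B_\lambda(e_\lambda,Y)=B_\lambda(e_\lambda,\chi Y)\le C\|e_\lambda\|_w\|\chi Y\|_{1/w}\le C\|\chi\|_w^2. \tag{10}
$$
For $1\le t\le2$, we have $v\le V\le Cw$ and $|\nabla v|\le|\nabla V|+V|\nabla\theta|$. By (10), (3) and (6), the integral in the lemma is at most
$$C\|\chi\|_w^2+C\mu([0,2])^{1/2}\|\chi\|_w .$$
Now apply (4). ∎

We can now prove the main estimate.

**Proposition 1.** *Let $b$ be $\Lambda$-elliptic with a time modulus $\omega$ satisfying (SD). Then the flux measure has a density $k$. For $1\le r<\infty$ and $0<\tau\le1$,*
$$
\Big(\frac1\tau\int_\tau^{2\tau}k(t)^r\,\mathrm dt\Big)^{1/r}\le\frac C\tau\int e^{-cs/\tau}\,\mathrm d\mu(s), \tag{11}
$$
*where $c=c(N,\Lambda)$ and $C=C(N,\Lambda,\omega,r)$.*

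*Proof.* By Hölder's inequality, we may assume $r\ge2$. Choose a Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-1,1]$ and $\operatorname{supp}\hat\Phi\subset[-2,2]$. Then $\Psi:=\Phi-\Phi_2$ has spectrum in $\{\frac12\le|\eta|\le2\}$.

Let $0\le\zeta\le1$ be a Lipschitz function supported in $[\tau/2,3\tau]$, equal to $1$ on $[\tau,2\tau]$, with $|\zeta'|\le2/\tau$. Put
$$\nu:=\zeta\mu,\qquad \mathrm d\mu_\tau(s):=e^{-cs/\tau}\mathrm d\mu(s),\qquad P(t):=(1+|t|)^{-3},$$
with $c$ as in Lemma 2. Write $|\mu_\tau|$ for the total mass of $\mu_\tau$.

*Step 1: freezing the coefficient.* Fix $t_0\in\mathbb R$ and $\ell>0$, and put $b_0:=b(\cdot,t_0)$. We claim that there is a smooth map $U:\mathbb R\to H^1(\Omega)$ such that
$$
U(t)-\ell\,\Psi_\ell(t_0-t)\in H_0^1(\Omega),\qquad-\partial_tU=\operatorname{div}(b_0^\top\nabla U), \tag{12}
$$
and, for all integers $n\ge1$,
$$
\int_{n\ell}^{(n+1)\ell}\!\!\int_\Omega\Big(|\nabla v||\nabla U|+\frac{v|U|}{\ell}\Big)\le\frac{C}{(1+|n-t_0/\ell|)^{4}}\int e^{-c|n-s/\ell|}\,\mathrm d\mu(s). \tag{13}
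$$
The constants in Lemma 2 do not depend on $\Omega$, so parabolic scaling reduces the claim to $\ell=1$. Take $A=b_0^\top$ and
$$U(t):=\frac1{2\pi}\int\hat\Psi(\eta)\,e^{\mathrm i\eta(t_0-t)}\,e_{\mathrm i\eta}\,\mathrm d\eta .$$
Then (12) holds. Express $e_{\mathrm i\eta}$ by Cauchy's formula on $\partial Z$ and integrate by parts four times in $\eta$. This gives
$$U(t)=\oint_{\partial Z}K(\lambda,t)\,e_\lambda\,\mathrm d\lambda,\qquad |K(\lambda,t)|\le C(1+|t-t_0|)^{-4},$$
with a scalar kernel $K$. Lemma 2, applied with initial time $n-1$, yields (13).

*Step 2: one frequency band.* Let $\ell\le\tau/4$. Testing (2) with $\zeta(t)\big(U(t)-\ell\Psi_\ell(t_0-t)\big)$ and using (12), we find
$$
\ell\,(\Psi_\ell*\nu)(t_0)=\iint\zeta'\,vU-\iint\zeta\,(b-b_0)\nabla v\cdot\nabla U. \tag{14}
$$
Only the intervals $[n\ell,(n+1)\ell]$ with $1\le n\le3\tau/\ell$ contribute. For $t$ in such an interval and any $s\ge0$,
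$$
\begin{aligned}
|b(\cdot,t)-b_0|&\le(2+|n-t_0/\ell|)\,\omega(\ell),\\
\zeta(t)&\le\zeta(s)+2(\ell/\tau)(1+|n-s/\ell|),\\
e^{-c|n-s/\ell|/4}&\le e^{3c}e^{-cs/\tau}.
\end{aligned}
$$
Insert these bounds and (13) into (14), and sum over $n$ using
$$\sum_nP(n-t_0/\ell)\,e^{-c|n-s/\ell|/2}\le CP\big((t_0-s)/\ell\big).$$
Since $t_0$ is arbitrary, we obtain the pointwise estimate
$$
|\Psi_\ell*\nu|\le C\,\omega(\ell)\,P_\ell*\nu+C\,\frac\ell\tau\,P_\ell*\mu_\tau\qquad\text{on }\mathbb R. \tag{15}
$$

*Step 3: summing the bands.* Let $Q\ge0$ be a nonzero Schwartz function with spectrum in $[-1,1]$. Then $P\le C\,P*Q$ and $Q=Q*\Phi$. Since $\nu\geq0$,
$$
\|P_\ell*\nu\|_r\le C\|P_\ell*Q_\ell*\Phi_\ell*\nu\|_r\le C\|\Phi_\ell*\nu\|_r. \tag{16}
$$
Also $\|P_\ell*\mu_\tau\|_r\le C\ell^{1/r-1}|\mu_\tau|$.

For $\varepsilon\in(0,\frac14]$, set
$$\ell_j:=2^{-j}\varepsilon\tau,\qquad \nu_j:=\Phi_{\ell_j}*\nu,\qquad S_n:=\max_{0\le j\le n}\|\nu_j\|_r<\infty .$$
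Since $\nu_j-\nu_{j-1}=\Psi_{\ell_j}*\nu$, it follows from (F3), (15) and (16) that
$$S_n\le\|\nu_0\|_r+C\Big(\int_0^\varepsilon\frac{\omega(s)^2}s\,\mathrm ds\Big)^{1/2}S_n+C\tau^{1/r-1}|\mu_\tau|,$$
where $C$ is independent of $\varepsilon$, $\tau$ and $n$. By (SD), we can fix $\varepsilon$ so that the factor multiplying $S_n$ is at most $\frac12$. Moreover, $\|\nu_0\|_r\le C(\varepsilon\tau)^{1/r-1}|\mu_\tau|$. Hence
$$\sup_j\|\nu_j\|_r\le C\tau^{1/r-1}|\mu_\tau| .$$
As $\nu_j\to\nu$ in distributions, $\nu$ has a density satisfying the same bound. This proves (11) and absolute continuity on $(0,2]$. Restarting at later times gives absolute continuity on $\mathbb R_{\geq0}$. ∎

## 3 iISS and LiISS of non-autonomous parabolic boundary control systems

We return to system (1). Assume that $a$ is $\Lambda$-elliptic and that $a_0\ge0$ is bounded and measurable. The function $h$ is measurable, locally Lipschitz in $x$ uniformly in $(\xi,t)$, and satisfies
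$$
|h(\xi,t,x)|\le M\big(|x|^{m_1}+|x|^{m_2}\big),\qquad1<m_1\le m_2. \tag{17}
$$

We take $x_0\in L^\infty(\Omega)$, $u\in L^\infty(\Omega\times(0,T))$ for every $T$, and $d$ locally Lipschitz on $\mathbb R^N\times\mathbb R_{\ge0}$. These requirements are qualitative: the corresponding norms do not enter the stability estimates. System (1) then has a unique maximal weak solution that is bounded on compact time intervals and satisfies $x-d\in L^2_{\rm loc}(H_0^1(\Omega))$. It is global unless $\|x(t)\|_\infty$ blows up in finite time. Put
$$\varphi(t):=\max_{\partial\Omega}|d(\cdot,t)|,\qquad\|(u,d)(t)\|:=\|u(t)\|_p+\varphi(t).$$

**Definition 1** (cf. [1])**.** System (1) is *iISS in $L^p$* if there are $\beta\in\mathcal{KL}$, $\sigma\in\mathcal K_\infty$ and $\gamma\in\mathcal K$ such that every solution is global and
$$\|x(t)\|_p\le\beta(\|x_0\|_p,t)+\sigma\Big(\int_0^t\gamma(\|(u,d)(s)\|)\,\mathrm ds\Big),\qquad t\ge0 .$$
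It is *LiISS in $L^p$* if, for some $R>0$, this holds whenever
$$\|x_0\|_p+\int_0^\infty\gamma(\|(u,d)(s)\|)\,\mathrm ds\le R .$$

### 3.1 The iISS of the linear system

For problem (2), the bound (F1) gives $\|v(1)\|_2\le C\|f\|_1$. Poincaré's inequality then gives
$$
H(t)\le Ce^{-\kappa t}\|f\|_1 \tag{18}
$$
for some $\kappa=\kappa(\Lambda,\Omega)>0$. By duality and interpolation, the undisturbed linear system decays at this rate in every $L^p$.

Let $z$ be the solution of the linear system with $x_0=0$. Every solution of the linear system therefore satisfies
$$
\|x(t)\|_p\le Ce^{-\kappa t}\|x_0\|_p+\|z(t)\|_p,\qquad\|z(t)\|_\infty\le\max_{[0,t]}\varphi. \tag{19}
$$
This is the ISS estimate, and it requires no regularity of $a$.

**Theorem 1.** *Let $\Omega$ be any bounded open set, and let $a$ be $\Lambda$-elliptic with a time modulus satisfying (SD).*

*(i) For every $q\in(1,\infty)$, there is $C$ such that*
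$$|z(\xi,t)|^q\le\frac C{\rho(\xi)^2}\int_0^te^{-\kappa(t-s)}\varphi(s)^q\,\mathrm ds,\qquad\xi\in\Omega,\ t>0 .$$

*(ii) The linear system is iISS in $L^p$ for every $p\in[1,\infty)$.*

*(iii) If $\Omega$ is a Lipschitz domain, $p\ge1$ and $2p<q<\infty$, then*
$$\|z(t)\|_p+\|z\|_{L^{3p}(\Omega\times((t-1)_+,t))}\le C\|\varphi\|_{L^q(0,t)} .$$
*In particular, one can take $\gamma(s)=s^q$.*

*Proof.* For a locally Lipschitz function $\phi$ of time alone, let $z_\phi$ be the solution of the linear system with zero initial value and boundary value $\phi(t)$. By comparison, $|z|\le z_\varphi$.

Fix $T>0$ and consider (2) with $b(\cdot,s):=a(\cdot,T-s)^\top$. Then
$$\frac{\mathrm d}{\mathrm dt}\int_\Omega\big(z_\phi(t)-\phi(t)\big)\,v(T-t)=-\phi'(t)H(T-t).$$
Integration by parts gives
$$
\int_\Omega z_\phi(T)\,f=\int_0^T\phi(T-s)\,\mathrm d\mu(s). \tag{20}
$$

We first estimate the flux at small times. Let $\bar z$ solve the linear equation on $\mathbb R^N$ with initial value $e^{-\rho/\sqrt T}$. Since $\rho$ is $1$-Lipschitz, (F1) shows that $\bar z$ is comparable to $e^{-\rho/\sqrt T}$ for $0\le t\le T$. In particular, $C\bar z\ge1$ near $\partial\Omega$, so $z_1\le C\bar z$. This argument applies to every $\Lambda$-elliptic coefficient and every $T$. By (20), every flux measure therefore satisfies
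$$
\mu([0,s])\le C\int_\Omega e^{-\rho/\sqrt s}f,\qquad s>0. \tag{21}
$$
Using $e^{-\rho/\sqrt{s\tau}}\le2(1+s)\tau/(\tau+\rho^2)$, we deduce that
$$
\int e^{-cs/\tau}\mathrm d\mu(s)=c\int_0^\infty e^{-cs}\mu([0,s\tau])\,\mathrm ds\le C\int_\Omega\frac{\tau}{\tau+\rho^2}\,f. \tag{22}
$$

*Proof of (i).* Extend $\varphi$ by zero to negative times, and define
$$E(T):=\Big(\int_0^\infty e^{-\kappa s}\varphi(T-s)^q\,\mathrm ds\Big)^{1/q},\qquad E_\tau(T):=\Big(\frac1\tau\int_\tau^{2\tau}\varphi(T-s)^q\,\mathrm ds\Big)^{1/q}.$$
Split the right-hand side of (20) over the intervals $[\tau,2\tau]$ with $\tau\in\{2^{-j}:j\ge1\}$ and the intervals $[n+1,n+2]$ with $n\ge0$. On each, use Hölder's inequality with $r=q/(q-1)$.

On intervals of the first kind, apply (11) and (22). On intervals of the second kind, Proposition 1 with initial time $n$, together with (18), gives
$$
\|k\|_{L^r(n+1,n+2)}\le CH(n)\le Ce^{-\kappa n}\|f\|_1. \tag{23}
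$$
Since $q>1$, these intervals contribute at most $CE(T)\|f\|_1$ in total. As $f\ge0$ is arbitrary and $z$ is continuous in the interior,
$$
|z(\xi,T)|\le CE(T)+C\sum_\tau\frac\tau{\tau+\rho(\xi)^2}\,E_\tau(T). \tag{24}
$$
Now (i) follows from $E_\tau\le C\tau^{-1/q}E$ and
$$
\sum_\tau\frac{\tau^{1-\beta}}{\tau+\rho^2}\le C_\beta\,\rho^{-2\beta},\qquad0<\beta<1. \tag{25}
$$

*Proof of (ii).* Hölder's inequality in (20), with $f$ a normalized indicator of a shrinking ball, gives $(z_\varphi)^p\le z_{\varphi^p}$. Let $k_T$ be the density corresponding to $f=1$. Then
$$\|z(T)\|_p^p\le\int_0^T\varphi(T-s)^p\,k_T(s)\,\mathrm ds .$$
By (21), $\int_0^\varepsilon k_T\to0$ as $\varepsilon\to0$, uniformly in $T$. By (11) and (23) with $r=2$, the functions $k_T$ are uniformly bounded in $L^2(\varepsilon,\infty)$ for each $\varepsilon>0$. Hence
$$\Theta(l):=\sup\Big\{\int_Dk_T:\ T>0,\ |D|\le l\Big\}\le|\Omega|$$
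tends to $0$ as $l\to0$.

Choose $\gamma\in\mathcal K_\infty$ with $\Theta(n/\gamma(2^n))\le4^{-np}$ for all integers $n\ge1$. With $I:=\int_0^T\gamma(\varphi)$, Chebyshev's inequality gives
$$\|z(T)\|_p^p\le\sum_{n\in\mathbb Z}2^{(n+1)p}\,\Theta\big(I/\gamma(2^n)\big).$$
The right-hand side is finite and nondecreasing in $I$, and it tends to $0$ as $I\to0$ by dominated convergence. It is therefore bounded by a $\mathcal K_\infty$ function of $I$. Together with (19), this proves (ii).

*Proof of (iii).* On a Lipschitz domain, $\rho^{-\beta}$ is integrable for every $\beta<1$. The bound on $\|z(t)\|_p$ thus follows from (i).

Choose $\bar q$ with $\max\{q,3p\}<\bar q<3q/2$. Interpolation between $L^q$ and $L^\infty$ gives
$$\|E_\tau\|_{L^{\bar q}(0,t)}\le\tau^{1/\bar q-1/q}\|\varphi\|_{L^q(0,t)},\qquad\|E\|_{L^{\bar q}(0,t)}\le C\|\varphi\|_{L^q(0,t)} .$$
By (24) and (25),
$$\int_0^t|z(\xi,s)|^{\bar q}\,\mathrm ds\le C\rho(\xi)^{-2(\bar q/q-1)}\|\varphi\|_{L^q(0,t)}^{\bar q}.$$
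Since $2(\bar q/q-1)<1$, we can integrate over $\Omega$. Hölder's inequality on $\Omega\times((t-1)_+,t)$ completes the proof. ∎

### 3.2 The LiISS of the system with superlinear terms

We now apply a Lyapunov and interpolation argument, in the spirit of [1], to the difference $x-z$.

**Theorem 2.** *Let $\Omega$ be any bounded open set, and let $a$ be $\Lambda$-elliptic with a time modulus satisfying (SD). Let $2\le p<\infty$, and assume (17) with $m_2\le1+2p/N$. Then system (1) is LiISS in $L^p$.*

*If $\Omega$ is a Lipschitz domain and $2p<q<\infty$, there are $R,C,\kappa_1>0$ such that*
$$\|x(t)\|_p\le e^{-\kappa_1t}\|x_0\|_p+C\Big(\int_0^t\|(u,d)(s)\|^q\,\mathrm ds\Big)^{1/q},\qquad t\ge0,$$
*whenever $\|x_0\|_p+\int_0^\infty\|(u,d)(s)\|^q\,\mathrm ds\le R$.*

*Proof.* We use the Gagliardo–Nirenberg inequalities
$$
\int_\Omega|W|^{2+2j/N}\le C\|\nabla W\|_2^2\,\|W\|_j^{2j/N},\qquad W\in H_0^1(\Omega),\quad j=1,2. \tag{26}
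$$
Put $m:=1+2p/N$ and $y:=x-z$. Then $y$ has zero boundary values, $y(0)=x_0$, and
$$
\partial_ty-\operatorname{div}(a\nabla y)+a_0y=h(\xi,t,y+z)+u-a_0z. \tag{27}
$$

*Step 1: the estimate on the interval of existence.* Let $L:=\|y\|_p^p$ and $W:=|y|^{p/2}$. By (17), $|h|\le\varepsilon|x|+C_\varepsilon|x|^m$ for every $\varepsilon>0$. Note also that $p-1+m=p(1+2/N)\le3p$.

Test (27) with $|y|^{p-2}y$. Young's inequality, Poincaré's inequality with $\varepsilon$ small, and (26) with $j=2$ give
$$\dot L+\big(c-CL^{2/N}\big)\|\nabla W\|_2^2\le CG,\qquad G:=\|u\|_p^p+\|z\|_p^p+\|z\|_{3p}^{3p}.$$
Hence there are $L_*,\kappa_1>0$ such that $\dot L\le-p\kappa_1L+CG$ as long as $L\le L_*$. During that time,
$$
L(t)\le e^{-p\kappa_1t}L(0)+C\sup_{t'\le t}\int_{(t'-1)_+}^{t'}G. \tag{28}
$$

Take the gain $\gamma$ from Theorem 1(ii) for the exponent $3p$, and add $s^p$ to it. The last term of (28) is then bounded by a $\mathcal K_\infty$ function of $\int_0^t\gamma(\|(u,d)\|)$. On a Lipschitz domain, Theorem 1(iii) bounds it by $C(I^{p/q}+I^{3p/q})$, where $I:=\int_0^t\|(u,d)\|^q$.

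In either case, for small $R$ the right-hand side of (28) is below $L_*/2$. By continuity, (28) holds on the whole interval of existence. Since $x=y+z$, the asserted estimates follow on that interval.

*Step 2: global existence.* Suppose that the maximal time $T^*$ is finite. Then $u$ and $z$ are bounded on $\Omega\times(0,T^*)$. The right-hand side of (27) is thus at most $C_0|y|^m+K$ in absolute value, where $K<\infty$ and $C_0$ does not depend on the data.

Test (27) with $|y|^{2p-2}y$ and put $W_1:=|y|^p$. Since $\|W_1\|_1=L$, inequality (26) with $j=1$ gives
$$\frac{\mathrm d}{\mathrm dt}\|W_1\|_2^2+\big(c-CL^{2/N}\big)\|\nabla W_1\|_2^2\le K'\big(1+\|W_1\|_2^2\big),$$
with $c,C$ independent of the data. If $L_*$ was chosen small enough, then $W_1\in L^\infty(0,T^*;L^2)\cap L^2(0,T^*;H_0^1)$.

By (26) with $j=2$, the function $|y|^{m-1}=W_1^{2/N}$ belongs to $L^{N+2}(\Omega\times(0,T^*))$. So $y$ solves a linear equation with bounded data and a potential in $L^{N+2}$. Such solutions are bounded whenever the exponent of the potential exceeds $(N+2)/2$ [21, Ch. III, §7]. This contradicts $T^*<\infty$. ∎

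**Remark 1.** The two exponents cannot be improved, apart from the endpoint $q=2p$, which we do not treat.

For the heat equation on an interval, a unit boundary pulse of duration $\tau$ produces a state of $L^p$ norm at least $c\tau^{1/(2p)}$. This excludes every $q<2p$.

Next, let $a=I$, $a_0=0$ and $h=|x|^{m-1}x$ with $m>1+2p/N$. For a bump function $\psi$ and a large constant $K$, the data $K\varepsilon^{-2/(m-1)}\psi((\xi-\xi_0)/\varepsilon)$ have negative energy and tend to $0$ in $L^p$. The corresponding solutions blow up [24], so LiISS fails. This classical example also applies under Neumann conditions. The $L^2$ result for parabolic equations in [1] should therefore be read with the restriction $m_i\le1+4/N$.

## 4 An example showing the sharpness of the square Dini condition

In this section, we consider the linear system
$$
\partial_tx=\partial_\xi\big(a(\xi,t)\partial_\xi x\big)\quad\text{on }(0,1),\qquad x(0,t)=\varphi(t),\qquad x(1,t)=0. \tag{29}
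$$

**Theorem 3.** *Let $\omega$ be a modulus violating (SD), and let $0<\varepsilon_0<1$. There is $a\in C([0,1]\times\mathbb R)$, smooth for $\xi>0$ and $2\pi$-periodic in $t$, with*
$$|a-1|\le\varepsilon_0,\qquad|a(\xi,t)-a(\xi',t')|\le\omega(|\xi-\xi'|)+\omega(|t-t'|),$$
*that has the following property. There are inputs $\varphi_i\in C_c^\infty((0,2\pi))$ with $0\le\varphi_i\le1$ and $|\operatorname{supp}\varphi_i|\to0$ such that the solutions $x_i$ of (29) with zero initial value satisfy*
$$\inf_i\ \max_{0\le t\le2\pi}\|x_i(t)\|_1>0 .$$
*Consequently, for every $p\in[1,\infty)$, system (29) is ISS but not LiISS in $L^p$.*

Dividing $\omega$ by a constant if necessary, we may assume $\omega(1)\le1$. For a small $\varepsilon\in(0,\frac12)$, put
$$\varepsilon_k:=\varepsilon\,\omega(4^{-k})\quad(k\geq1),\qquad R_0:=1,\qquad R_n(t):=\prod_{k=1}^n\big(1+\varepsilon_k\cos(4^kt)\big).$$
Then $\sum_k\varepsilon_k^2=\infty$, and for $1\le k\le n$,
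$$
\varepsilon_k\le\min\{\varepsilon,\,4^{n-k}\varepsilon_n\},\qquad R_k\le2^{n-k}R_n,\qquad R_n\le(1+\varepsilon)^n. \tag{30}
$$
The measures $R_n\,\mathrm dt$ converge weakly to an even periodic measure $\mu_R$ with mass $2\pi$ per period. By Zygmund's theorem, a Riesz product with frequency ratio at least $3$ and coefficients that are not square summable is singular [25, Ch. V, §7]. Thus $\mu_R$ is singular.

Let $I_k$ be the periodic primitive of $R_k-R_{k-1}$ with mean zero. To prove Theorem 3, we need the following pointwise bounds.

**Lemma 3.** *For small $\varepsilon$, there is an absolute constant $C$ such that, for all $k\geq1$,*
$$|R_k^{(j)}|\le C4^{jk}R_k\quad(0\le j\le3),\qquad|I_k^{(j)}|\le C\varepsilon_k4^{(j-1)k}R_k\quad(0\le j\le4).$$

*Proof.* The first bound follows from $|(\log R_k)^{(j)}|\le C4^{jk}$ for $1\le j\le3$. Since $I_k'=\varepsilon_kR_{k-1}\cos(4^kt)$, it implies the second bound for $j\ge1$.

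The frequencies of $I_k'$ have absolute value in $[\frac23 4^k,\frac43 4^k]$. Choose a Schwartz function $K$ with $\hat K(\eta)=1/(\mathrm i\eta)$ for $\frac23\le|\eta|\le\frac43$. Then
$$I_k(t)=4^{-k}\int K(s)\,I_k'(t-4^{-k}s)\,\mathrm ds .$$
Moreover,
$$\Big|\log\frac{R_k(t-4^{-k}s)}{R_k(t)}\Big|\le2\varepsilon\sum_{l\le k}\min\{2,4^{l-k}|s|\}\le C\varepsilon\big(1+\log(1+|s|)\big).$$
For small $\varepsilon$, this gives $R_k(t-4^{-k}s)\le C(1+|s|)R_k(t)$, and the case $j=0$ follows. ∎

*Proof of Theorem 3.* We construct a solution whose boundary flux is $\mu_R$ and read off the coefficient from it.

*Step 1: the coefficient.* Let $0\le\eta\le1$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\eta_k(\xi):=\eta(2^k\xi)$ and
$$T_k:=I_k+\frac{\xi^2}2I_k'+\frac{\xi^4}{24}I_k'',\qquad W(\xi,t):=t+\frac{\xi^2}2+\sum_{k\ge1}\eta_k(\xi)\,T_k(\xi,t).$$
The sum is locally finite for $\xi>0$ and vanishes for $\xi\ge\frac12$.

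Consider the strip $2^{-n-1}\le\xi\le2^{-n}$, $n\ge1$. There $\eta_k=1$ for $k<n$ and $\eta_k=0$ for $k>n$. Hence
$$W_t=(1-\eta_n)R_{n-1}+\eta_nR_n+\sum_{k\le n}\eta_k\Big(\frac{\xi^2}2I_k''+\frac{\xi^4}{24}I_k'''\Big),$$
$$D:=W_t-W_{\xi\xi}=\sum_{k\le n}\eta_k\frac{\xi^4}{24}I_k'''-2\eta_n'\,\partial_\xi T_n-\eta_n''\,T_n .$$
By Lemma 3 and (30),
$$\xi^2|I_k''|\le C\varepsilon\,2^{k-n}R_n,\qquad\xi^4|I_k'''|\le C\varepsilon_n2^{k-n}R_n,\qquad|T_n|\le C\varepsilon_n4^{-n}R_n .$$
Differentiating these terms in $t$ multiplies the bounds by at most $C4^n$, and differentiating in $\xi$ multiplies them by at most $C2^n$. Therefore, with absolute constants,
$$|W_t-R_n|\le C\varepsilon R_n,\qquad 4^{-n}|W_{tt}|+2^{-n}|W_{t\xi}|\le CR_n,$$
$$|D|+4^{-n}|D_t|+2^{-n}|D_\xi|\le C\varepsilon_nR_n .$$

For small $\varepsilon$, it follows that $R_n/2\le W_{\xi\xi}\le2R_n$. The function
$$b:=W_t/W_{\xi\xi}=1+D/W_{\xi\xi}$$
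is smooth for $\xi>0$, periodic in $t$, equal to $1$ for $\xi\ge\frac12$, and satisfies
$$
|b-1|+\xi^2|b_t|+\xi|b_\xi|\le C\varepsilon\,\omega(\xi^2). \tag{31}
$$
Set $b(0,t):=1$. Since $\omega(s)/s$ is nonincreasing, (31) gives
$$|b(\xi,t)-b(\xi,t')|\le C\varepsilon\,\omega(\xi^2)\min\{1,|t-t'|/\xi^2\}\le C\varepsilon\,\omega(|t-t'|).$$
For $\xi<\xi'$, use the bound on $|b-1|$ if $\xi\le\xi'-\xi$, and the bound on $b_\xi$ otherwise. In both cases,
$$|b(\xi,t)-b(\xi',t)|\le C\varepsilon\,\omega(\xi'-\xi).$$
For small $\varepsilon$, the coefficient $a(\xi,t):=b(\xi,-t)$ thus has the stated size and regularity.

*Step 2: an adjoint solution.* The function $v:=W_\xi$ satisfies $bv_\xi=W_t$, and so $v_t=(bv_\xi)_\xi$. On the $n$th strip, Lemma 3 and (30) give, for small $\varepsilon$,
$$|v|\le Cn2^{-n}(1+\varepsilon)^n,\qquad|v_\xi|\le2(1+\varepsilon)^n\le C\xi^{-1/4}.$$
Hence $v(\cdot,t)$ is bounded in $H^1(0,1)$ and vanishes at $\xi=0$.

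As $\xi\to0$, $W(\xi,t)$ converges uniformly to the continuous function $W_0(t):=t+\sum_kI_k(t)$. Its distributional derivative is $\mu_R$. In particular, $\mu_R$ has no atoms.

Let $\varrho$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,1]$. Put $\psi(\xi,t):=\varrho(\xi)v(\xi,-t)$. Then $\psi$ is bounded in $H_0^1(0,1)$ and
$$-\psi_t-(a\psi_\xi)_\xi=S:=-(\xi\varrho)'',\qquad\int_0^1S\,\mathrm d\xi=1 .$$
Furthermore, $\int_0^1\psi\,\mathrm d\xi=-t-W_0(-t)+\text{const}$. Since $\mu_R$ is even, the derivative of this function is $\mu_R-\mathrm dt$.

*Step 3: the inputs.* Let $x$ solve (29) with $x_0=0$ and $\varphi\in C_c^\infty((0,2\pi))$. The function $x-\varphi$ vanishes at $\xi=0$, and $\psi$ vanishes near $\xi=1$. The weak formulations therefore give
$$\frac{\mathrm d}{\mathrm dt}\int_0^1(x-\varphi)\psi=-\varphi'\int_0^1\psi-\int_0^1(x-\varphi)S .$$
Integrating over $(0,2\pi)$, we obtain
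$$
\int\varphi\,\mathrm d\mu_R=\int_0^1x(2\pi)\,\psi(2\pi)+\int_0^{2\pi}\!\!\int_0^1xS\le C\max_{0\le t\le2\pi}\|x(t)\|_1. \tag{32}
$$
Since $\mu_R$ is singular and has no atoms, there is a compact Lebesgue null set $\mathcal N\subset(0,2\pi)$ with $\mu_R(\mathcal N)\ge1$. Choose $\varphi_i\in C_c^\infty((0,2\pi))$ with $\mathbf 1_{\mathcal N}\le\varphi_i\le1$ and $|\operatorname{supp}\varphi_i|\to0$. By (32), $\max_t\|x_i(t)\|_1\ge1/C$.

On the other hand, $\int\gamma(\varphi_i)\le\gamma(1)\,|\operatorname{supp}\varphi_i|\to0$ for every $\gamma\in\mathcal K$. Hence (29) is not LiISS in any $L^p$. It is ISS by (19). ∎

Theorems 1–3 combine into the following characterization.

**Corollary 1.** *For a modulus $\omega$, the following statements are equivalent.*

*(a) Condition (SD) holds.*

*(b) In every dimension, on every bounded open set, every uniformly parabolic linear system with time modulus $\omega$ is iISS in $L^p$ for all $p\in[1,\infty)$.*

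*(c) For all $p\in[2,\infty)$, every system (1) that satisfies the assumptions of Section 3, with time modulus $\omega$ and $m_2\le1+2p/N$, is LiISS in $L^p$.*

*(d) Every system (29) whose coefficient is continuous, positive and periodic in time, with time modulus $\omega$, is LiISS in $L^2$.*

*Proof.* Theorems 1 and 2 show that (a) implies (b) and (c). Each of (b) and (c) implies (d). By Theorem 3, (d) implies (a). ∎

**Remark 2.** Corollary 1 characterizes moduli. An individual coefficient that violates (SD) may still give an iISS system. For instance, a scalar coefficient depending only on $t$ can be removed by a change of time.

## 5 Conclusion

For scalar, uniformly parabolic equations in divergence form with Dirichlet disturbances measured in $C(\partial\Omega)$, a concave time modulus guarantees iISS exactly when it satisfies the square Dini condition. No regularity of the boundary and no spatial regularity of the coefficients are needed. The same condition yields LiISS in $L^p$, $p\ge2$, for superlinear terms up to the critical order $1+2p/N$.

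Below the threshold, LiISS itself can fail. Consequently, no Lyapunov construction can establish LiISS with respect to Dirichlet disturbances under continuity of the coefficients alone. Our proofs use the positivity of solutions throughout, and they do not cover coupled parabolic systems.
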